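# Evolution Powered by Drifting Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolution, selection sees only the correlation between a hypothesis and the target. This feedback has the full power of statistical queries when the input distribution is built into the algorithm. When it is not, even conjunctions cannot be evolved. Kanade, Valiant and Vaughan showed that slow drift of the target does no harm. We show that random drift can take the place of knowing the distribution. With computation unrestricted, a class is evolvable under all distributions at once with randomly drifting targets if and only if it is evolvable under each distribution separately. We exhibit a class on which this drift reduces the required resources from exponential to polynomial.

We also treat worst-case targets, in polynomial time. If the target is subject to an inverse polynomially faint random fluctuation, then the efficiently evolvable classes are exactly those efficiently learnable from statistical queries. In particular, halfspaces, decision lists and conjunctions become evolvable under every distribution, with the original Boolean performance measure. Both results rest on a procedure that measures an unknown distribution using only correlations with random functions that are never observed.

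## 1 Overview

Valiant [18] models evolution as a weak form of learning. An organism computes a function of its circumstances, mutation proposes variants of that function, and selection keeps a variant according to its correlation with an ideal function, the *target*. The circumstances come from a distribution $D$ that the process never observes. Feldman [6] proved that the model is equivalent to learning from correlational statistical queries.

The power of the model therefore depends sharply on what is known about $D$. If $D$ is built into the algorithm, then everything learnable from statistical queries [15] is evolvable. If one algorithm must serve every $D$, then halfspaces and decision lists are not evolvable [6], and neither are conjunctions [8]. The known ways around this obstacle change the performance measure [7, 8] or restrict $D$, as do the halfspace algorithms of Kanade, Valiant and Vaughan [13].

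Kanade et al. allowed the target to drift, and proved that every evolvable class remains evolvable when the drift is slow enough. There, as in work on concept drift [11], change is something to be survived. We show that it is also a resource, and determine what it is worth. There are three results.

1. **Random drift replaces knowledge of the distribution** (Theorem 3). Let the target wander slowly through the class with a known stationary law. One algorithm can track it under *every* distribution, for every such law, exactly when the class is evolvable under each distribution *separately*. This statement counts generations, population and samples, but not computation. For classes with efficient learners we obtain polynomial time under all distributions of polynomially bounded density (Theorem 4).

2. **A faint fluctuation gives the full power of statistical queries** (Theorem 13). Let the target be arbitrary, but let a small fraction of the examples be labeled by a second, randomly drifting function. Polynomial-time evolution is then equivalent to polynomial-time statistical query learning, over any family of distributions. The impossibility results of [6, 8] thus disappear under an inverse polynomial perturbation of the target.

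3. **The gain comes from the motion** (Theorem 15). For some class covered by the first result, a target that is drawn from the same law, independently of $D$, and then held fixed requires exponential resources.

The idea is as follows. A correlation $\mathrm E_D[f\phi]$ views $D$ through the unknown signs $f(x)$, which can cancel almost all information. Suppose $f$ is random, and the organism draws a function $f'$ of its own from the same law. The *product* of the correlations of $f$ with $f'\phi$ and with $f'$ has expectation $\mathrm E_D[\kappa\phi]$, where the weight $\kappa$ is nonnegative. For a learnable class, $\kappa$ is rarely tiny. It is unknown, because it depends on $D$, but it satisfies a matrix scaling equation that can be solved using these same measurements. Dividing it out reveals $D$.

Valiant [18] suggested that a suitable succession of targets could lead evolution to complex functions, and Kashtan, Noor and Alon [14] found in simulations that varying goals can accelerate evolution. Learning from many tasks drawn from one environment is also a familiar theme [1]. We know of no earlier theorem showing that unguided drift enlarges the power of Valiant's model.

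Our algorithms are general simulations, like those of [6, 13], and are not proposed as biological mechanisms. They are given the law of the drift. Some such assumption is necessary, since a fixed unknown target is a drift whose law is an unknown point mass. We leave open whether the first result can be achieved in polynomial time for all distributions.

Two proofs are deferred to the appendix.

## 2 The Model of Evolution

### 2.1 Basic Definitions

Let $X=\{-1,1\}^n$, and let $\mathcal C$ be a class of functions from $X$ to $\{-1,1\}$. We identify a randomized Boolean function with its mean, a function from $X$ to $[-1,1]$. Write $\langle\phi,\psi\rangle_D=\mathrm E_{x\sim D}[\phi(x)\psi(x)]$. The *performance* of $r$ on target $f$ is $\mathtt{Perf}_f(r,D)=\langle f,r\rangle_D$. For Boolean functions, $\mathtt{err}_D(f,f')=\Pr_D[f\ne f']$.

### 2.2 Variation and Selection

We use the model of [18] as presented in [13]. An evolution algorithm assigns to each representation $r$ a possibly randomized neighborhood containing $r$, mutation probabilities on that neighborhood, a tolerance, and a sample size.

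In generation $t$, the performance of each neighbor of $r_t$ on the target $f_t$ is estimated from its own fresh sample. A neighbor is *beneficial* if its estimate exceeds that of $r_t$ by at least the tolerance. It is *neutral* if the two estimates differ by less than the tolerance. The successor $r_{t+1}$ is drawn from the beneficial neighbors if there are any, and otherwise from the neutral ones, in proportion to the mutation probabilities.

The *resources* of an algorithm are its neighborhood size, its sample size, and the inverses of its tolerances and mutation probabilities. We call it *efficient* if, in addition, representations have polynomial size and all its components run in polynomial time. Where we omit this word, computation and representation size are unrestricted. The lower bounds of [6, 8] hold even then. As in Section 7 of [13], the representation class may depend on the accuracy $\epsilon$. We always require success from every initial representation.

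### 2.3 Statistical Queries

A *statistical query* (SQ) with tolerance $\tau$ is a function $\psi:X\times\{-1,1\}\to[-1,1]$. Any number within $\tau$ of $\mathrm E_D[\psi(x,f(x))]$ is a *legal* answer. Every such query can be written as $\phi(x)y+\phi'(x)$ with $|\phi|,|\phi'|\le1$ [4]. It therefore splits into a *correlational* query (CSQ) for $\langle f,\phi\rangle_D$ and an *unlabeled* query for $\mathrm E_D[\phi']$.

A randomized learner has *accuracy* $\epsilon$ if, for every $f\in\mathcal C$ and every oracle giving legal answers, it outputs $h$ with $\langle f,h\rangle_D\ge1-\epsilon$ with probability at least $1-\epsilon$.

We say that $\mathcal C$ is *learnable over each distribution* if every distribution $P$ has its own CSQ learner $\mathcal A_P$, with $q$ queries of tolerance $\tau$, where $q$ and $1/\tau$ are bounded by a fixed polynomial in $n$ and $1/\epsilon$. By Feldman's theorem [6], this is the same as being evolvable over each distribution separately.

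A distribution-independent SQ learner supplies such a family: $\mathcal A_P$ answers the unlabeled queries itself, using $P$. Halfspaces [2, 5], decision lists and conjunctions [15] have efficient learners of this kind.

## 3 Random Drift

Kanade et al. bound the change in each generation and assume nothing else. We bound its expectation, and require that the target eventually forget its past.

**Definition 1 (Random Drift)** *A random sequence $f_0,f_1,\dots$ of Boolean functions is a $(\mu,\Delta,T)$-drift over $D$ if:*

- *each $f_t$ has law $\mu$;*
- *$\mathrm E[\mathtt{err}_D(f_t,f_{t+1})]\le\Delta$ for all $t$;*
- *for all $t$ and $k\ge1$, conditioning on any value of $(f_s)_{s\le t}$ changes the law of $(f_s)_{s\ge t+kT}$ by at most $2^{-k}$ in total variation.*

The sequence is always independent of the coins and samples of the evolution algorithm.

For example, a *resampling drift* redraws the target from $\mu$ with probability $\Delta$ in each generation, and otherwise keeps it. It satisfies the definition for every $D$, with $T=\lceil1/\Delta\rceil$.

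A gradual example is a halfspace whose normal vector performs a stationary Brownian motion on the sphere. If the expected angle per generation is $\pi\Delta$, then by symmetry each point changes its label with probability $\Delta$. This too is a drift over every $D$, with $T$ polynomial in $n$ and $1/\Delta$.

**Definition 2 (Evolvability with Random Drift)** *The class $\mathcal C$ is evolvable with random drift over a family $\mathcal D$ if there are polynomials $d(n,1/\epsilon)$ and $\ell_0(n,1/\epsilon,T)$ with the following property. For every $n$, $\epsilon$, $T$ and law $\mu$ on $\mathcal C$, some evolution algorithm with resources at most $\ell_0$ satisfies*
$$\Pr[\mathtt{Perf}_{f_\ell}(r_\ell,D)\ge1-\epsilon]\ge1-\epsilon$$
*for every $D\in\mathcal D$, every $(\mu,1/d,T)$-drift over $D$, every $r_0$, and every $\ell\ge\ell_0$.*

The permitted drift rate must not depend on $T$, since slower drift takes longer to mix. Our main result is the following.

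**Theorem 3** *A class is evolvable with random drift over the family of all distributions if and only if it is learnable over each distribution.*

A law on functions is *samplable* if a polynomial-time algorithm draws circuits from it. Exponentially small sampling errors are harmless below.

**Theorem 4** *Let $\mathcal C$ have an efficient distribution-independent SQ learner. Let $D_0$ be a samplable distribution on $X$, and let $B$ be a polynomial. For every samplable $\mu$, the algorithm of Definition 2 can be taken to be efficient over the family $\{D: D\le B(n)D_0\text{ pointwise}\}$.*

This family can be chosen to contain the hard distributions for conjunctions in [8], whose densities are at most three times the uniform density.

## 4 Measuring a Distribution with Unseen Probes

This section does not involve evolution. Let $\pi$ be a law on functions $p:X\to[-1,1]$, and put
$$K(x,x')=\mathrm E_{p\sim\pi}[p(x)p(x')],\qquad A(x,x')=K(x,x')^2 .$$
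If $a=pp'$ is the product of two independent draws from $\pi$, then $A(x,x')=\mathrm E[a(x)a(x')]$. Thus $A$ is positive semidefinite, and its entries lie in $[0,1]$. We use both facts.

**Definition 5 (Coherence)** *The law $\pi$ is $\Gamma$-coherent if $\mathrm E_{x,x'\sim Q}[A(x,x')]\ge1/\Gamma$ for every distribution $Q$ on $X$, where $x$ and $x'$ are independent.*

The next lemma is a form of the standard argument about weak SQ learning [3, 4].

**Lemma 6** *If $\mathcal C$ is learnable over each distribution, then every law on $\mathcal C$ is $\Gamma$-coherent, for one polynomial $\Gamma(n)$.*

**Proof:** Fix $Q$ and a law $\pi$ on $\mathcal C$. Run $\mathcal A_Q$ with accuracy $1/2$, with $q$ queries of tolerance $\tau\le1/2$, against an oracle that answers $0$ whenever this is legal.

For fixed coins, let $\phi_1,\dots,\phi_{q+1}$ be the queries and the output obtained when all answers are $0$. If the learner succeeds on $f$, then $|\langle f,\phi_i\rangle_Q|\ge\tau$ for some $i$. For some choice of coins this happens with probability at least $1/2$ over $f\sim\pi$. Hence one of these functions $\phi$ satisfies
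$$\frac{\tau^2}{2(q+1)}\le \mathrm E_f\langle f,\phi\rangle_Q^2=\mathrm E_{x,x'}[K(x,x')\phi(x)\phi(x')]\le\big(\mathrm E_{x,x'}[A(x,x')]\big)^{1/2}.$$
Take $\Gamma=4(q+1)^2/\tau^4$. ∎

In a *probe call of accuracy $\xi$*, an algorithm submits two functions $\psi_1,\psi_2:X\to[-1,1]$. A fresh $p\sim\pi$ is drawn, and the algorithm receives numbers within $\xi$ of $\langle p,\psi_1\rangle_D$ and $\langle p,\psi_2\rangle_D$. It does not see $p$.

**Theorem 7** *Let $\pi$ be $\Gamma$-coherent, and let $\gamma,\delta\in(0,1)$. There is an algorithm that, for every $D$, answers $N$ adaptively chosen unlabeled queries to within $\gamma$, with probability at least $1-\delta$. It makes $\mathrm{poly}(n,\Gamma,1/\gamma,N,\log(1/\delta))$ probe calls of accuracy $\xi=1/\mathrm{poly}(\Gamma,1/\gamma)$, and it runs in polynomial time if $\pi$ is samplable. The failure event depends only on the probes and on the algorithm's own draws from $\pi$.*

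**Proof:** Set
$$\beta=\gamma^2/16,\qquad\theta=\beta/\Gamma,\qquad\zeta=\beta\theta^2/2,\qquad\xi=\beta\theta^3/32,$$
and define $\kappa(x)=\mathrm E_{x'\sim D}[A(x,x')]\in[0,1]$.

*Step 1: weighted queries.* Given $|\phi|\le1$, make a batch of $m$ probe calls. In call $j$, draw $p_j'\sim\pi$, submit $p_j'\phi$ and $p_j'$, and multiply the two answers. With exact answers, the average of these products is
$$\mathrm E_{x,x'\sim D}[\phi(x)\tilde A(x,x')],\qquad\text{where}\quad \tilde A(x,x')=\frac1m\sum_{j=1}^m (p_jp_j')(x)\,(p_jp_j')(x').$$
By Hoeffding's inequality, $|\tilde A-A|\le\xi$ at all $4^n$ pairs, except with probability $2\cdot4^ne^{-m\xi^2/2}$. The inexact answers add an error of at most $3\xi$. So we obtain $\mathrm E_D[\kappa\phi]$ to within $4\xi$, however $\phi$ was chosen.

The number of batches used below is bounded in advance by a polynomial. Choose $m$ so that all of them succeed with probability at least $1-\delta/2$.

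*Step 2: the weight is rarely small.* Let $S=\{x:\kappa(x)<\theta\}$. If $D(S)>0$, apply coherence to $D$ conditioned on $S$. Since $A\ge0$,
$$\theta D(S)\ge\mathrm E_D[\mathbf 1_S\kappa]\ge D(S)^2/\Gamma .$$
Therefore $D(S)\le\beta$.

*Step 3: solving for the weight.* We know how to integrate against $\kappa D$, and $\kappa$ is determined by $D$. Recovering $D$ is a symmetric matrix scaling problem [16, 17]. We solve a regularized version by maximizing a concave function.

Draw $m_0=O((n+\log(2/\delta))/\xi^2)$ functions $a_i$, each the product of two independent draws from $\pi$. Give $\mathbb R^{m_0}$ the inner product $(c,c')=m_0^{-1}\sum_ic_ic_i'$, with norm $\|\cdot\|$, and write $a(x)=(a_i(x))_i$. Then $\|a(x)\|\le1$. Except with probability $\delta/2$,
$$|(a(x),a(x'))-A(x,x')|\le\xi\qquad\text{for all }x,x'.\tag{1}$$
For $c\in\mathbb R^{m_0}$ define
$$\kappa_c(x)=(c,a(x)),\qquad w_c(x)=\frac1{\max(\kappa_c(x),\theta)},\qquad J(c)=\mathrm E_D[\kappa\,\Lambda(\kappa_c)]-\tfrac12\|c\|^2,$$
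where $\Lambda(0)=0$ and $\Lambda'(s)=1/\max(s,\theta)$. Then
$$\nabla J(c)=\mathrm E_D[\kappa w_c\,a]-c .\tag{2}$$
This gradient is $H$-Lipschitz for $H=1+\theta^{-2}$. Also $J(0)=0$ and $J(c)\le\|c\|/\theta-\|c\|^2/2\le1/(2\theta^2)$.

Applying Step 1 to each function $\theta w_ca_i$ gives a vector $G$ with $\|G-\nabla J(c)\|\le4\xi/\theta=\zeta/4$. Start at $c=0$. While $\|G\|>3\zeta/4$, replace $c$ by $c+G/H$. Each such step raises $J$ by at least
$$\frac{(\nabla J(c),G)}H-\frac{\|G\|^2}{2H}\ge\frac{\|G\|^2}{6H}\ge\frac{3\zeta^2}{32H}.$$
After polynomially many steps we therefore reach a point $c$ with $\|\nabla J(c)\|\le\zeta$.

*Step 4: the weight has been removed.* For this $c$, put $b=\kappa w_c-1$. Then $0\le1+b\le1/\theta$, and so $|b|\le1/\theta$. Take the inner product of (2) with $a(x)$ and use (1). For every $x$,
$$\Big|\kappa_c(x)-\mathrm E_{x'\sim D}\big[A(x,x')(1+b(x'))\big]\Big|\le\zeta+\xi/\theta\le\beta\theta^2.\tag{3}$$
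Since $A$ has nonnegative entries, (3) gives $\kappa_c\ge-\theta$. Since $A$ is positive semidefinite, it also gives
$$\mathrm E_D[b(\kappa_c-\kappa)]\ge\mathrm E_{x,x'}[b(x)A(x,x')b(x')]-\beta\theta\ge-\beta\theta.\tag{4}$$
We now bound $b(\kappa_c-\kappa)$ from above at each point.

- Outside $S$, if $\kappa_c\ge\theta$, then $\kappa_c-\kappa=-b\kappa_c$. The product is at most $-\theta b^2$.
- Outside $S$, if $\kappa_c<\theta$, then $b=\kappa/\theta-1\ge0$ and $\kappa_c-\kappa\le-\theta b$. The product is again at most $-\theta b^2$.
- On $S$ we have $-1\le b<0$ and $\kappa-\kappa_c\le2\theta$. The product is at most $2\theta$.

With (4) and Step 2, these bounds give $\mathrm E_D[b^2\mathbf 1_{X\setminus S}]\le3\beta$. Hence $\mathrm E_D[b^2]\le4\beta$ and $\mathrm E_D|b|\le\gamma/2$.

To answer an unlabeled query $\phi$, apply Step 1 to $\theta w_c\phi$ and divide by $\theta$. The result is within $4\xi/\theta\le\gamma/2$ of $\mathrm E_D[(1+b)\phi]$, and hence within $\gamma$ of $\mathrm E_D[\phi]$. ∎

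## 5 The Equivalence

### 5.1 Overview of the Reduction

Targets at well separated times can serve as probes. One difficulty remains. Answering an unlabeled query takes many mixing times, and the target that prompted the query is gone before the answer arrives.

The organism therefore prepares in advance. It rehearses on imaginary targets drawn from $\mu$, and builds a distribution $P$ that behaves like $D$ in these rehearsals. It then tracks the real target by running $\mathcal A_P$ over and over. The model $P$ is rebuilt periodically, so that the process recovers from any initial state and from any failure.

### 5.2 Simulating a Query Machine

A *query machine* is a randomized machine each of whose states specifies a hypothesis and a query, both functions from $X$ to $[-1,1]$. In one *tick* it receives an answer to its query and changes state.

The next lemma packages the techniques of [6, 13]: most of the representation carries the hypothesis, a small part asks the query, and large changes are made in neutral steps.

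**Lemma 8** *Let $0<\rho\le1/2$, with $2/\rho$ an integer, and put $L=16/\rho$. For every query machine, horizon $G$ and $\delta>0$, there is an evolution algorithm with resources $\mathrm{poly}(1/\rho,G,1/\delta)$ whose representations record a machine state and a phase modulo $L$. For every $D$, every sequence of targets $f_t:X\to[-1,1]$ and every initial representation, the following hold for $G$ generations with probability at least $1-\delta$.*

1. *The phase advances in every generation, and each full cycle of $L$ generations executes one tick.*
2. *In a tick that starts at time $t$ with query $\phi$, the answer is within $\rho+\sum_{s=t}^{t+L-1}\mathrm E_D|f_s-f_{s+1}|$ of $\langle f_t,\phi\rangle_D$.*
3. *Throughout a tick, the representation is pointwise within $\rho$ of a convex combination of the hypotheses held before and after that tick.*

*If the machine runs in polynomial time, the algorithm is efficient.*

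The proof is in Appendix A.1. We call a sum of terms $\mathrm E_D|f_s-f_{s+1}|$ the *movement* of the target over the corresponding generations.

### 5.3 Building a Model of the Distribution

Let $\alpha=1/\lceil15/\epsilon\rceil$. Suppose the learners $\mathcal A_P$, at accuracy $\alpha$, make $q$ queries of tolerance $\tau$, where $1/\tau$ is an integer. Put $\gamma=\alpha\tau/(11q)$.

We need a rehearsal and a real run to follow the same path. For this we round answers to randomly shifted grids, as in [12]. Let $\omega$ consist of the learner's coins and independent offsets $\omega_1,\dots,\omega_q$, each uniform among the multiples of $\gamma$ in $[0,\tau)$. Let $[y]_i$ denote $y$ rounded down to the grid $\omega_i+\tau\mathbb Z$.

The *rehearsal* of $P$ on $(g,\omega)$, for $g\in\mathcal C$, is the run of $\mathcal A_P$ in which the $i$th query $\phi_i$ receives the answer $[\langle g,\phi_i\rangle_P]_i$. Denote its output by $\phi_{q+1}$. The rehearsal is *faithful* if
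$$|\langle g,\phi_i\rangle_P-\langle g,\phi_i\rangle_D|\le4\gamma\qquad\text{for all }i\le q+1.$$
Call $P$ *adequate* if its rehearsal is faithful with probability at least $1-\alpha$ over $g\sim\mu$ and $\omega$.

**Lemma 9** *Let $P$ be adequate, and draw $f\sim\mu$ and $\omega$ independently. Run $\mathcal A_P$, answering its $i$th query $\phi$ by $[y_i]_i$, where $y_i$ is any number within $\gamma$ of $\langle f,\phi\rangle_D$. With probability at least $1-3\alpha$, the output $h$ satisfies $\langle f,h\rangle_D\ge1-2\alpha$.*

**Proof:** Consider the rehearsal on $(f,\omega)$. It is faithful except with probability $\alpha$. Its answers are legal for $f$ and $P$, so $\langle f,\phi_{q+1}\rangle_P\ge1-\alpha$ except with probability $\alpha$.

Its query $\phi_i$ is independent of $\omega_i$. So $\langle f,\phi_i\rangle_P$ lies within $5\gamma$ of the $i$th grid with probability at most $11\gamma/\tau=\alpha/q$.

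Suppose none of these exceptions occurs. By induction on $i$, the real run asks $\phi_i$, its value $y_i$ is within $5\gamma$ of $\langle f,\phi_i\rangle_P$, and the two runs receive the same rounded answer. Thus $h=\phi_{q+1}$, and $\langle f,h\rangle_D\ge1-\alpha-4\gamma\ge1-2\alpha$. ∎

We find an adequate model by multiplicative weights, following the use of that method for answering queries in [9, 10]. Call $Y\subseteq X$ a *pool* if it supports a distribution $D^\circ$ with $|\mathrm E_{D^\circ}[g\phi]-\mathrm E_D[g\phi]|\le\gamma$ for every product $g\phi=g\phi_i$ that can arise in a rehearsal. The whole domain $X$ is always a pool.

**Lemma 10** *Given a pool $Y$, an adequate distribution on $Y$ can be found with probability at least $1-\alpha$, using $\mathrm{poly}(n,1/\gamma)$ unlabeled queries of tolerance $\gamma$.*

**Proof:** Start with $P$ uniform on $Y$. Rehearse on a fresh pair $(g,\omega)$, and query $\mathrm E_D[\psi]$ for each $\psi=g\phi_i$.

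Suppose some answer differs from $\mathrm E_P[\psi]$ by more than $3\gamma$. Let $\lambda=\pm\gamma/2$ have the sign of the answer minus $\mathrm E_P[\psi]$. Multiply $P$ by $1+\lambda\psi$ and normalize. Using $s-s^2\le\ln(1+s)\le s$ for $|s|\le1/2$, the divergence $\mathrm{KL}(D^\circ\|P)$ changes by at most
$$-\lambda(\mathrm E_{D^\circ}[\psi]-\mathrm E_P[\psi])+\lambda^2\le-\gamma^2/4.$$
It starts at no more than $n$, so there are at most $U=\lceil4n/\gamma^2\rceil$ updates.

Stop when $\lceil\alpha^{-1}\ln((U+1)/\alpha)\rceil$ consecutive rehearsals cause no update. All of those rehearsals are faithful. An inadequate $P$ passes this test with probability at most $\alpha/(U+1)$, and at most $U+1$ models are tested. ∎

### 5.4 Construction of the Evolutionary Algorithm

Suppose that $\mathcal C$ is learnable over each distribution, and fix $\mu$. By Lemma 6, Theorem 7 applies with $\pi=\mu$ and $\delta=\alpha$. Use it to answer the queries of Lemma 10, with $Y=X$. Call the combined procedure the *builder*. By truncating and padding, we may assume that it makes exactly $M=\mathrm{poly}(n,1/\epsilon)$ probe calls, of accuracy $\xi$.

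Choose an inverse polynomial $\rho\le\min(\xi,\gamma)/2$ with $2/\rho$ an integer, and set
$$L=16/\rho,\qquad k=\Big\lceil\log_2\frac{2M+3}{\alpha}\Big\rceil,\qquad\Delta=\frac{\alpha\rho}{2L(4M+2q+4)}.$$
None of these depends on $T$. The query machine stores a hypothesis, a model $P$, a workspace and a cyclic clock. It runs on three time scales.

- A **round** has $q+2$ ticks. The first two are reserved for the builder. The remaining $q$ run $\mathcal A_P$ with fresh $\omega$, rounding the answers as in Lemma 9. In the last tick the output becomes the machine's hypothesis.
- A **stage** consists of one round in which the builder makes a probe call, followed by just enough rounds to span $kT$ generations.
- An **epoch** consists of $M$ stages. The builder starts afresh at the beginning of each epoch. At the end, its output replaces $P$.

Let $W$ be the number of generations in an epoch. The evolution algorithm is given by Lemma 8 with $G=5W$ and $\delta=\alpha$.

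**Proof of Theorem 3, "if":** Fix $D$, a $(\mu,\Delta,T)$-drift and $\ell\ge4W$. Condition on the entire history up to time $t_0=\ell-4W$. The clock and phase at that time determine the schedule of the next $5W$ generations, provided the conclusions of Lemma 8 hold. All times below refer to this schedule.

Consider the round containing generation $\ell$ and the round before it. Their models are built during the two epochs that precede the epoch containing $\ell$. Both of those epochs begin after time $t_0+W\ge t_0+kT$. We exclude five kinds of failure.

1. The conclusions of Lemma 8 fail. This has probability at most $\alpha$.

2. The total movement during the two rounds, and during the $4M$ probe ticks of the two epochs, exceeds $\rho$. Without the conditioning, its expectation is at most $2\Delta L(4M+2q+4)=\alpha\rho$. By Markov's inequality and mixing, this failure has probability at most $\alpha+2^{-k}$.

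   In the absence of failures 1 and 2, every answer in these ticks is within $2\rho$ of the correlation with the target at the start of its round.

3. The failure event of Theorem 7 occurs in one of the two epochs. The probes are the targets at the starts of the stages, which are at least $kT$ generations apart. In each epoch their joint law is within $M2^{-k}$ of $\mu^M$. The probability is thus at most $2(\alpha+M2^{-k})$.

4. The builder receives accurate answers but returns an inadequate model, in one of the two epochs. By Lemma 10 this has probability at most $2\alpha$.

5. One of the two rounds has an adequate model and accurate answers, but the conclusion of Lemma 9 fails. The model was determined at least $kT$ generations before the round began. Given the history at that point, the target at the start of the round has law within $2^{-k}$ of $\mu$. The probability is at most $2(3\alpha+2^{-k})$.

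The total is at most $12\alpha+(2M+3)2^{-k}\le13\alpha$. Otherwise, the outputs of both rounds have correlation at least $1-2\alpha-\rho$ with $f_\ell$. The representation $r_\ell$ is within $\rho$ of a convex combination of these outputs. Hence $\mathtt{Perf}_{f_\ell}(r_\ell,D)\ge1-2\alpha-2\rho\ge1-\epsilon$. ∎

**Proof of Theorem 4:** Obtain $\mathcal A_P$ from the SQ learner by computing unlabeled queries under $P$ and rounding them to half the learner's tolerance. The products $g\phi_i$ then belong to a family $\Psi$ of circuits of fixed polynomial size, whatever $P$ is.

At the start of each epoch, draw $O(B^2\gamma^{-2}\log(|\Psi|/\alpha))$ points from $D_0$. For the analysis, give each point $y$ the weight $D(y)/D_0(y)\le B$. By Hoeffding's inequality, with probability at least $1-\alpha$ the weighted sample averages of all functions in $\Psi\cup\{1\}$ are within $\gamma/3$ of their means under $D$. Normalizing the weights shows that the sample is a pool.

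Use this pool in Lemma 10. The model now has polynomial support, so every step of the machine takes polynomial time. The total failure probability grows to at most $15\alpha\le\epsilon$. ∎

### 5.5 The Converse

We use Valiant's simulation of evolution by queries [18], in the following form.

**Lemma 11** *Consider a run of an evolution algorithm that draws at most $N$ examples in all. It can be simulated with at most $N$ requests for values $\langle f_t,r\rangle_D$, each with tolerance $\tau$. Except with probability $N\tau$ over the simulator's coins, the simulated run coincides with a true run for all legal answers.*

**Proof:** An example affects the run only through the sign $f_t(x)r(x)$, whose mean is $\langle f_t,r\rangle_D$. In the true run, generate this sign by comparing the mean with a fresh uniform number in $[-1,1]$. In the simulation, compare the same number with the answer to the request. The runs agree unless one of the uniform numbers falls within $\tau$ of the corresponding true mean. ∎

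**Proof of Theorem 3, "only if":** Fix $D$, $\epsilon$ and a law $\mu$ on $\mathcal C$. Take the evolution algorithm for accuracy $\epsilon/2$ and $T=\lceil d\rceil$. Run it to time $\ell_0$ under the resampling drift of rate $1/d$. It draws a polynomial number $N$ of examples.

A learner that knows $D$ can simulate this run, using its own unknown target $f\sim\mu$ as the last target drawn. It chooses the resampling times and the earlier targets itself, and computes their correlations exactly. For the last target it makes CSQs of tolerance $\epsilon/(2N)$. It outputs $r_{\ell_0}$.

By Lemma 11, we can fix the coins to obtain a deterministic learner that succeeds, for all legal answers, on a set of targets of $\mu$-measure at least $1-\epsilon$. This holds for every $\mu$, with the same polynomial bounds. Since $\mathcal C$ is finite, the minimax theorem gives a mixture of such learners that succeeds on each target with probability at least $1-\epsilon$. ∎

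## 6 Evolving Worst-Case Targets with Faint Fluctuations

We now return to the targets of Kanade et al., arbitrary sequences $f_t^*\in\mathcal C$ that change slowly. We add a fluctuation, so that selection acts according to
$$f_t=(1-\eta)f_t^*+\eta g_t .$$
That is, each example is labeled with probability $\eta$ by a randomly drifting function $g_t$. This changes the performance of any hypothesis by at most $2\eta$.

**Definition 12 (Evolvability with Fluctuations)** *The class $\mathcal C$ is efficiently evolvable over $\mathcal D$ with $\pi$-fluctuations if there are polynomials $d_0(n,1/\epsilon)$, $d_1(n,1/\epsilon,1/\eta)$ and $d_2(n,1/\epsilon,1/\eta,T)$ with the following property. For all $0<\eta\le1/d_0$ and all $T$, some efficient evolution algorithm, with resources and running time at most $d_2$, satisfies*
$$\Pr[\mathtt{Perf}_{f_\ell^*}(r_\ell,D)\ge1-\epsilon]\ge1-\epsilon$$
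*for every $D\in\mathcal D$, every sequence in $\mathcal C$ with $\mathtt{err}_D(f_t^*,f_{t+1}^*)\le1/d_2$, every $(\pi,1/d_1,T)$-drift $(g_t)$ over $D$, every $r_0$, and every $\ell\ge d_2$.*

If $g_t$ were a known function that could be switched on and off, unlabeled queries would be immediate. Here it is never observed, and its mean is zero at every point.

**Theorem 13** *Let $\pi$ be a samplable law on Boolean functions that is symmetric under negation and $\Gamma$-coherent for a polynomial $\Gamma$. For every family $\mathcal D$, a class is efficiently evolvable over $\mathcal D$ with $\pi$-fluctuations if and only if it is efficiently SQ learnable over $\mathcal D$.*

**Proof:** For "only if", hold $f_t^*$ fixed at the learner's target, take $\eta=1/d_0$, and generate $(g_t)$ as a resampling drift. Each value $\langle f_t,r\rangle_D$ is then a statistical query, so Lemma 11 gives an efficient learner.

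For "if", let $\alpha=\epsilon/10$. Suppose the SQ learner at accuracy $\alpha$ makes $q$ queries of tolerance $\tau$, and let $\eta\le\tau/8$. We answer the correlational and unlabeled parts of each query to within $\tau/2$.

Let $\pi'$ be the law of $(g-g')/2$ for independent $g,g'\sim\pi$. By symmetry its kernel is $K/2$, so it is $4\Gamma$-coherent. Apply Theorem 7 to $\pi'$, with $\gamma=\tau/2$, $N=q$ and $\delta=\alpha$. Say this takes $M$ probe calls of accuracy $\xi$. Choose an inverse polynomial $\rho\le\min(\eta\xi/3,\tau/12,\alpha)$ for Lemma 8, and let $k=\lceil\log_2((4M+1)/\alpha)\rceil$.

A stage now consists of two active ticks followed by idle ticks spanning $kT$ generations. An epoch has $2M+q$ stages and executes one fresh run of the SQ learner, on a fixed schedule. Its output becomes the hypothesis in the last tick.

- A correlational query is asked directly, in one stage.
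- A probe call takes two stages. Both submitted functions are asked in each stage, and the difference between the two answers for each function is divided by $2\eta$.

Let $W$ be the length of an epoch, and apply Lemma 8 with $G=5W$ and $\delta=\alpha$. Fix $\ell\ge4W$ and condition on the history up to time $\ell-4W$. Consider the epoch containing $\ell$ and the one before it.

Choose $d_2$ so large that $f^*$ moves by at most $\rho/2$ in $5W$ generations. Choose $d_1$ so large that the expected movement of $g$ during the active ticks of the two epochs is at most $\alpha\rho$. The number of these ticks, and hence $d_1$, is independent of $T$.

Except with probability $2\alpha+2^{-k}$, the conclusions of Lemma 8 hold and this movement of $g$ is at most $\rho$. Then every active query $\psi$, in a stage starting at time $t$, is answered to within $3\rho$ of
$$(1-\eta)\langle f_\ell^*,\psi\rangle_D+\eta\langle g_t,\psi\rangle_D.$$
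Correlational queries to $f_\ell^*$ therefore have error at most $3\rho+2\eta\le\tau/2$.

In a probe call the term involving $f_\ell^*$ cancels. What remains is the correlation with $(g_t-g_{t'})/2$, with error at most $3\rho/\eta\le\xi$. By mixing, the probes of one epoch are within $2M2^{-k}$ in total variation of independent draws from $\pi'$. So all unlabeled queries in both epochs are answered to within $\tau/2$, except with probability $2\alpha+4M2^{-k}$.

Both runs of the learner thus receive legal answers for $f_\ell^*$. Both succeed except with probability $2\alpha$. The total failure probability is at most $7\alpha$. Otherwise $r_\ell$ is within $\rho$ of a convex combination of the two outputs, and its performance is at least $1-\alpha-\rho\ge1-\epsilon$. ∎

By Lemma 6, any symmetric samplable law on halfspaces meets the hypothesis. The Brownian halfspace of Section 3 is one example.

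**Corollary 14** *For every such law $\pi$, halfspaces with arbitrary weights, decision lists and conjunctions are efficiently evolvable over all distributions with $\pi$-fluctuations.*

At $\eta=0$ each of the three statements is false, even for a fixed target and with unrestricted computation [6, 8].

## 7 The Necessity of Drift

The lower bounds of [6, 8] choose the distribution together with the target. In Theorem 3 the target is random and independent of the distribution, and one might suspect that this alone explains the result. It does not.

**Theorem 15** *For all large $n$ there are a class $\mathcal C$ that is learnable over each distribution, a law $\mu$ on $\mathcal C$, and a law $\nu$ on distributions, such that the following holds. Draw $f\sim\mu$ and $D\sim\nu$ independently, and hold $f$ fixed. Any evolution algorithm that draws at most $2^{n/13}$ examples ends with performance at least $2/3$ with probability at most $1/5$, even if it is designed for $\mu$ and $\nu$.*

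By Theorem 3, polynomial resources suffice for the same class and the same $\mu$, under every distribution, once the target is allowed to drift.

In the construction, the target and the distribution each have a vector of parameters, and correlations reveal essentially only the sum of the two vectors. A single target is therefore masked by the distribution. Appendix A.2 gives the proof.

## A Additional Proofs

### A.1 Proof of Lemma 8

Put $a=\rho/4$ and $p_0=\delta/(4G)$. Neighborhoods will have at most three members. Choose the sample size so that, except with probability $\delta/2$, all estimates in $G$ generations are accurate to within $a\rho/8$. Assume that they are.

At phase zero, a state with hypothesis $h$ and query $\phi$ is represented by the function $(1-a)h$. The tick begins with one *test* for each $\sigma\in\{-1,1\}$ and each $\theta\in\{\rho/2,\rho,\dots,1\}$. The outcomes are recorded in the representation. A test takes two generations.

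In the first generation the tolerance is $a\theta$, and there are three neighbors:

- the current representation, with probability $p_0$;
- a "yes" mutant computing $(1-a)h+a\sigma\phi$, with probability $p_0$;
- a "no" mutant computing $(1-a)h$, with probability $1-2p_0$.

The "no" mutant is neutral, since $a\rho/4<a\theta$. If the "yes" mutant is beneficial, it is selected. Otherwise the "no" mutant is selected, except with probability $2p_0$.

The second generation returns to the function $(1-a)h$ by a *forced move*. In such a move the tolerance is $2a$, the current representation has probability $p_0$, and its only other neighbor computes a function that differs from it by at most $a$ pointwise. That neighbor is neutral for every target, so it is selected except with probability $p_0$.

After the tests, the answer is $y=\sigma\theta$ for a test with outcome "yes" and largest $\theta$, or $y=0$ if there is none. The machine makes its transition, with coins supplied by the randomized neighborhood. Let $h'$ be its new hypothesis. The representation passes linearly from $(1-a)h$ to $(1-a)h'$ in $8/\rho$ forced moves.

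A tick thus takes $8/\rho+8/\rho=L$ generations. The unwanted selections have total probability at most $2p_0G=\delta/2$. This proves parts 1 and 3. These rules apply from any phase and any recorded contents, with malformed data read as a fixed default.

For part 2, let $v$ be the movement during the tick, $m=\langle f_t,\phi\rangle_D$ and $u=\rho/4+v$. A test says "yes" if $\sigma m\ge\theta+u$, and "no" if $\sigma m<\theta-u$. Maximality of the chosen threshold gives $|m|\le|y|+\rho/2+u$. If $y\neq0$, the successful test also gives $\sigma m\ge|y|-u$. In either case $|y-m|\le\rho/2+u\le\rho+v$. ∎

### A.2 Proof of Theorem 15

**The class.** Let $j=n+1$, $m=j^2$, $\Lambda=m+2$ and $a=1/(10m^2)$. Choose vectors $e_x\in\{0,1\}^m$, for $x\in X$, such that any $j$ of them are linearly independent over $\mathbb F_2$. A greedy choice works, because each new vector must avoid at most $(2^n+1)^n<2^m$ sums.

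Let $V$ be an index set of size $2^n$. For $v\in V$, draw $u_v\in\{0,1\}^m$ uniformly and independently, and put
$$\psi_v(x)=\tfrac12\exp(a\,u_v\cdot e_x)\in[0.5,\,0.56].$$
Draw the signs $f_v(x)$ independently, with means $\psi_v(x)$. Let $\mathcal C=\{f_v\}$, and define
$$N_v=f_v-\psi_v,\qquad \tilde N_v(x)=N_v(x)\exp(-a\,u_v\cdot e_x).$$
With positive probability the following three properties hold, where $\mathcal U$ is the uniform distribution on $X$.

- **(P1)** For every set $J$ of $j$ points, fewer than $\Lambda$ indices $v$ share any one value of $(u_v\cdot e_x)_{x\in J}$.
- **(P2)** For all $i\le m$, $S\subseteq X$ and $V'\subseteq V$,
$$\Big|\sum_{x\in S,\,v\in V'}N_v(x)e_{x,i}\Big|\le4\sqrt{n|S||V'|(|S|+|V'|)}.$$
- **(P3)** For all $v\ne v'$, $|\langle\tilde N_v,\tilde N_{v'}\rangle_{\mathcal U}|\le2^{-n/3}$.

For (P1), the vector in question is uniform modulo 2. A given residue vector is shared by $\Lambda$ indices with probability at most $(2^n2^{-j})^\Lambda=2^{-\Lambda}$. There are at most $2^{nj+j}=2^m$ choices of $J$ and residue vector, so (P1) fails with probability at most $1/4$.

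For (P2), Hoeffding's inequality bounds each failure probability by $2e^{-8n(|S|+|V'|)}$. For (P3), it gives $2\exp(-2^{n/3}/32)$. In both cases the union bound is $o(1)$. Fix a class with all three properties.

**Learning over a known distribution.** Fix $D$ and $\epsilon$. Put $\sigma=a\epsilon/(32m\Lambda)$ and $s=\lceil32n/\sigma^2\rceil$.

Fewer than $s$ points have mass greater than $1/s$. The label of each is found by one CSQ of tolerance $1/(2s)$. Let $Q$ be the restriction of $D$ to the other points, without normalization. If $Q(X)\le\epsilon/2$, we are done.

Otherwise, for each $i\le m$, obtain an estimate $y_i$ of $\sum_xQ(x)f(x)e_{x,i}$ with tolerance $\sigma$. Call $v$

- *exceptional* if $|\sum_xQ(x)N_v(x)e_{x,i}|>\sigma$ for some $i$;
- *consistent* if $|\sum_xQ(x)\psi_v(x)e_{x,i}-y_i|\le2\sigma$ for all $i$.

The true index is exceptional or consistent. We show that few indices are of either kind.

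The measure $Q$ is a convex combination of measures $\mathbf 1_S/s$ with $|S|\le s$. Let $V'$ be the set of indices that are exceptional for a given $i$ with a given sign. If $V'$ is nonempty, (P2) gives $\sigma^2<16n(1/|V'|+1/s)$, and hence $|V'|<s$. So there are at most $2ms$ exceptional indices.

If $v$ and $v'$ are consistent, then
$$4m\sigma\ge\sum_xQ(x)\big(\psi_v(x)-\psi_{v'}(x)\big)\,(u_v-u_{v'})\cdot e_x\ge\frac a2\,Q\{x:u_v\cdot e_x\ne u_{v'}\cdot e_x\}.$$
The second inequality holds because $\tfrac12e^{at}$ has derivative at least $a/2$ for $t\ge0$, and the inner products are integers. The set on the right thus has mass at most $\epsilon/(4\Lambda)$.

If $\Lambda$ indices were consistent, their inner products would all agree on a set of $Q$-mass at least $\epsilon/4$. That set has at least $\epsilon s/4\ge j$ points, contradicting (P1).

The learner therefore has a list of at most $2ms+\Lambda$ candidates that includes the target. It queries each with tolerance $\epsilon/2$ and outputs the best.

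**The lower bound.** Let $\mu$ be the law of $f_v$ for uniform $v$. Let $\nu$ be the law of
$$D_y(x)=2^{-n}e^{y\cdot e_x}/Z(y),\qquad y\text{ uniform in }[0,1/m]^m,$$
where $Z(y)\in[1,e]$ is the normalizing constant.

Put $z=y+au_v$ and $I=[a,1/m]^m$. For every $v$, the density of $z$ on $I$ is the same constant, and $\Pr[z\in I]=(1-am)^m\ge0.9$. So conditioned on any $z\in I$, the index $v$ is uniform.

For $|\phi|\le1$ and $z\in I$, write $\phi^z(x)=\phi(x)e^{z\cdot e_x}$, so that $|\phi^z|<3$. Then
$$\langle f_v,\phi\rangle_{D_y}=\frac1{Z(y)}\Big(\tfrac12\mathrm E_{\mathcal U}[\phi^z]+\langle\phi^z,\tilde N_v\rangle_{\mathcal U}\Big).\tag{5}$$

Let $N=\lfloor2^{n/13}\rfloor$ and $\tau=1/(20N)$. Apply Lemma 11 to the evolution algorithm, and fix the simulator's coins and $z\in I$. For each multiple $c$ of $\tau/4$ in $[0,1]$, consider the run in which every query $\phi$ is answered by $c\,\mathrm E_{\mathcal U}[\phi^z]/2$. Together these runs produce $O(N/\tau)$ queries and outputs, none of which depends on $v$.

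By (P3), the Gram matrix of the functions $\tilde N_v$ has norm at most $4+2^{2n/3}$. For each $\phi$, the fraction of indices with $|\langle\phi^z,\tilde N_v\rangle_{\mathcal U}|>\tau/2$ is therefore $O(2^{-n/3}/\tau^2)$. The fraction for which this happens for any of our queries or outputs is $O(N2^{-n/3}/\tau^3)=o(1)$.

For every other $v$, take $c$ within $\tau/4$ of $1/Z(y)$. By (5), all answers in that run are legal. Also by (5), its output $h$ satisfies
$$\langle f_v,h\rangle_{D_y}\le\frac{\mathrm E_{\mathcal U}[e^{z\cdot e_x}]}{2Z(y)}+\frac\tau2=\mathrm E_{D_y}[\psi_v]+\frac\tau2<\frac23 .$$
By Lemma 11, this output is that of the true run except with probability $N\tau=1/20$. The evolution algorithm thus succeeds with probability at most $0.1+0.05+o(1)$, which is less than $1/5$ for large $n$. ∎
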